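# AN ASYMPTOTICALLY SHARP APPROXIMATION THRESHOLD FOR THE MAXIMIZING TRAVELING SALESMAN PROBLEM ON SYMMETRIC QUASI-BANDED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blokh and Gutin approximate the maximizing traveling salesman problem (MTSP) on a nearly tridiagonal matrix by discarding all entries outside the band. We determine how far this method goes on the class $S_b(n,\alpha)$ of symmetric non-negative matrices in which each entry with $1\le|i-j|\le b$ is at least $\alpha$ times each entry with $|i-j|>b$. For fixed $b\ge2$ and $\alpha\ge2$, it takes linear time and has relative error at most $1/(2b\alpha+1)+1/(\alpha n)$. Our main result is a lower bound that matches this as $b$ grows. Unless P = NP, for large $b$ and rational $\alpha\ge1$ no polynomial algorithm guarantees relative error $(1-b^{-c})/(2b\alpha+1)$, where $c>0$ is an absolute constant. For $\alpha\ge3$, a polynomial algorithm does gain a factor $1-\Omega(1/b)$. Without symmetry, the error of every polynomial algorithm is $\Omega(1/\alpha)$ at all bandwidths, unless P = NP.

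## 1. Introduction

The MTSP asks for a Hamiltonian cycle of largest weight, the weights being the entries of a non-negative $n\times n$ matrix $W=[w_{ij}]$. We take the diagonal to be zero. Write $W\in M_b(n,\alpha)$ if

$$\min_{1\le|i-j|\le b}w_{ij}\ \ge\ \alpha\max_{|i-j|>b}w_{ij}.$$

Let $S_b(n,\alpha)$ consist of the symmetric matrices of this class, and let $S_b(n)$ consist of the symmetric non-negative matrices that vanish for $|i-j|>b$.

Blokh and Gutin [1] treated $M_1(n,\alpha)$. They proved NP-hardness and proposed what we call the *band algorithm*: replace the entries outside the band by zeros and solve the resulting problem exactly. For $\alpha\ge3$ they bounded its relative error by $n/(2\alpha(n-1))$. This algorithm reads only $O(n)$ entries, so it is natural to ask how much can be gained from the others.

We show that for symmetric matrices with a wide band, almost nothing can be gained in the worst case. Let $\varepsilon(b,\alpha)$ be the infimum of the relative errors that polynomial algorithms can guarantee on $S_b(n,\alpha)$. If P $\ne$ NP, then for all sufficiently large $b$ and all rational $\alpha\ge3$,

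$$\frac{1-b^{-c}}{2b\alpha+1}\ \le\ \varepsilon(b,\alpha)\ \le\ \frac{1-1/(6000b)}{2b\alpha+1}$$

(Theorems 2 and 7). The worst-case error of the band algorithm itself tends to exactly $1/(2b\alpha+1)$ as $n\to\infty$, for $b\ge2$ and $\alpha\ge2$, and no algorithm reading $o(n^2)$ entries improves on this (Theorems 4 and 5; the examples have $n\equiv1 \bmod (b+1)$).

Symmetry is needed for the error to decrease with $b$ (Theorem 8). For $b=1$, Theorem 8 also shows that the order $1/\alpha$ obtained in [1] is optimal unless P = NP. We do not determine the constant in the non-symmetric case.

The closest earlier work after [1] is that of Blokh and Levner [2], who proved strong NP-hardness and gave a linear-time approximation algorithm for wider bands with multiplier three. We have not had access to its full text and do not compare constants with it. We know of no published inapproximability bound for these classes. The guarantees of general algorithms, such as the $4/5$-approximation of [3], do not improve with $b$ or $\alpha$.

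Embedding a hard traveling salesman instance from [7] yields only $1/534$ of the correct lower bound (Theorem 4). To reach the full value, we let the band itself enforce long-range consistency between the places where a tour may leave it. The ladder used for this is a variant of the exclusive-or device of Garey, Johnson and Tarjan [5], and the source of hardness is the constraint problem of Feige [4] and Raz [9].

## 2. Notation and Definitions

Until Section 6, matrices are symmetric and $n\ge3$. Following [1], $G[W]$ is the complete graph on $1,\dots,n$ weighted by $W$, and a *tour* is a Hamiltonian cycle. The largest weight of a tour is $\mathrm{opt}(W)$. The *relative error* of a tour $T$ is $1-w(T)/\mathrm{opt}(W)$.

Vertices $u,v$ are *close*, and the edge $uv$ is *basic*, if $1\le|u-v|\le b$. The matrix $W^*$ keeps the basic entries of $W$ and is zero elsewhere.

A *cover* is a spanning system $P$ of vertex-disjoint paths of basic edges, and $k(P)$ is the number of its paths. Every path has two *ends*, which coincide if the path is a single vertex. In statements about running time, $b$ and $\alpha$ are fixed and the entries are rational.

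## 3. Matrices from $S_b(n)$

The band algorithm is implemented by the usual dynamic programming for bounded bandwidth (cf. [6]).

**Lemma 1.** *For fixed $b$, a maximum tour for a matrix from $S_b(n)$ can be found in $O(n)$ operations.*

**Proof:** Every cover extends to a tour, so it suffices to find the heaviest set of basic edges that is a cover or a tour. Insert the vertices $1,\dots,n$ in turn, each with its chosen edges to earlier vertices. Keep all degrees at most two. Allow a cycle only at the last step, and only if all degrees then equal two.

The possible continuations depend only on the degrees of the last $b$ vertices, their partition into components, and whether all earlier vertices have degree two. We keep a heaviest partial solution for each of these boundedly many states. □

## 4. Matrices from $S_b(n,\alpha)$: Lower Bounds

**Theorem 2.** *There are absolute constants $c>0$ and $b_0$ with the following property. Let $b\ge b_0$ and let $\alpha\ge1$ be rational. Unless P = NP, no polynomial algorithm for the MTSP on $S_b(n,\alpha)$ guarantees relative error at most*

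$$\frac{1-b^{-c}}{2b\alpha+1}.$$

A *chain* with $q$ labels is a sequence $x_1,\dots,x_m$ of variables, repetitions allowed, together with relations $R_1,\dots,R_{m-1}\subseteq\{1,\dots,q\}^2$. A labeling $\lambda$ of the variables *satisfies* $R_i$ if $(\lambda(x_i),\lambda(x_{i+1}))\in R_i$. Let $\mathrm{val}$ be the largest number of relations satisfied by one labeling. The theorem will be deduced from

**Lemma 3.** *Let $q$ be odd, $b\ge50q$, and let $\alpha\ge1$ be rational. Given a chain with $q$ labels in which each variable occurs at most $d$ times, one can construct in polynomial time a matrix $W\in S_b(n,\alpha)$ and a number $K\le2\alpha(m+1)(b+63q^2d)$ such that*

$$K+\mathrm{val}-2\alpha\ \le\ \mathrm{opt}(W)\ \le\ K+\mathrm{val}.$$

**Proof:** *The vertices.* Divide $1,\dots,n$ into consecutive intervals

$$I_0,\ Q_1,\ I_1,\ \dots,\ Q_m,\ I_m,\qquad |I_t|=b,\quad |Q_t|=q.$$

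Assign the sets $Q_t$ bijectively to the $m$ terms of the chain, so that the sets belonging to one variable have consecutive indices. The vertices of the set assigned to the $i$-th term are the *ports* $p(i,1),\dots,p(i,q)$, one for each label. Ports in different sets $Q_t$ are not close.

Suppose that the variable $x$ owns $Q_{t+1},\dots,Q_{t+\ell}$. For each label $a$ we build a *ladder* of $x$.

* Its *rungs* are three-vertex paths $u_hz_hv_h$, $1\le h\le6\ell$.
* The $h$-th *gap*, $1\le h<6\ell$, contains the edges $u_hu_{h+1}$ and $v_hv_{h+1}$.
* For $h=6j-3$, the edge $u_hu_{h+1}$ is subdivided by the port of label $a$ in $Q_{t+j}$. The other gaps are called *plain*.

The variable also has one *switch*, a path $g_1g_2g_3$ in which $g_3$ is joined to the vertex $u_1$ of each of its $q$ ladders. Vertices of rungs and switches are *core* vertices.

Place rungs $6j-5,6j-4,6j-3$ of the $q$ ladders on the last $9q$ positions of $I_{t+j-1}$. Place rungs $6j-2,6j-1,6j$ on the first $9q$ positions of $I_{t+j}$. Place the switch just before the last $9q$ positions of $I_t$. Each of $I_0,\dots,I_m$ now has at most $18q+3$ core vertices. Its other vertices are *fillers*.

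Call $g_1$ and the vertices $v_1,u_{6\ell},v_{6\ell}$ of each ladder *open*. The *allowed* edges are the edges of ladders and switches, the edges $g_3u_1$, and all edges from an open vertex to a filler of the same interval. An allowed edge lies either in one interval or among at most $19q+3$ consecutive vertices around some $Q_t$. Hence it is basic.

*The weights.* Define

$$y_v=\begin{cases}0&\text{for a port},\\ \alpha&\text{for a filler},\\ (2qd+1)\alpha&\text{for a core vertex}.\end{cases}$$

A basic edge $uv$ has weight $y_u+y_v$ if it is allowed or joins two fillers, and weight $\alpha$ otherwise. The edge between $p(i,a)$ and $p(i+1,a')$ has weight $1$ if $(a,a')\in R_i$. All other edges have weight $0$. Then $W\in S_b(n,\alpha)$.

Put $K=2\sum_v y_v$. The bound on $K$ holds because $(18q+3)(2qd+1)\le63q^2d$. Call $w_{uv}-y_u-y_v$ the *excess* of $uv$. The weight of a tour is $K$ plus the total excess of its edges.

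*A heavy tour.* A ladder has a *full* traversal

$$v_1z_1u_1\ \ u_2z_2v_2\ \ v_3z_3u_3\ \ p\ \ u_4z_4v_4\ \dots\ v_{6\ell},$$

which visits all its ports, and a *short* traversal

$$u_1z_1v_1\ \ v_2z_2u_2\ \ u_3z_3v_3\ \ v_4z_4u_4\ \dots\ u_{6\ell},$$

which visits none. Both visit all its core vertices.

Take an optimal labeling $\lambda$. For each $x$, use the short traversal of ladder $\lambda(x)$, preceded by $g_1g_2g_3$, and the full traversals of the other ladders. These $q$ paths run from open vertices of $I_t$ to open vertices of $I_{t+\ell}$. Since $q$ is odd, we can traverse them in alternating directions and link them into one path from $I_t$ to $I_{t+\ell}$, using $(q-1)/2$ fillers at each side.

Link the paths of successive variables through one more filler, and prefix a filler of $I_0$. This uses at most $q$ fillers in each interval, so every interval retains an unused filler. Continue from $I_m$ through all unused fillers in decreasing order. Successive unused fillers are at distance at most $2(19q+3)+q+1\le b$. Thus every edge used so far has excess zero.

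The remaining vertices are $p(i,\lambda(x_i))$, $1\le i\le m$. Visit them in this order and close the tour. The edges between them have total excess $\mathrm{val}$, and each of the two connecting edges has excess at least $-\alpha$. This proves the first inequality.

*An arbitrary tour $T$.* Only an edge between two ports can have positive excess, and that excess is at most $\alpha$. An edge that is not allowed and has $j\ge1$ core endpoints has excess at most $-2qd\alpha j$.

Call a variable *regular* if all edges of $T$ at its core vertices are allowed. Any variable has at most $qd$ ports, and the edges of $T$ at them have positive excess at most $2qd\alpha$ in total. For an irregular variable, this is cancelled by the negative excess at one of its core vertices. Therefore $w(T)-K$ is at most the weight of the edges of $T$ whose endpoints are both ports of regular variables.

Consider a ladder of a regular variable $x$. Each $z_h$ has only two allowed edges, so $T$ contains all rungs. Each of $u_h,v_h$ has exactly one further edge in $T$. We say that the vertex goes *left* or *right* according as this edge is in gap $h-1$ or gap $h$. Edges leaving the ladder count as left at the first rung and as right at the last.

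A plain gap contains at most one edge of $T$, since two would close a 6-cycle. Every plain gap is next to another plain gap, and the rung between them sends two edges into these two gaps. Hence every plain gap contains exactly one edge of $T$. Every rung borders a plain gap, so one of $u_h,v_h$ goes left and the other goes right.

Moreover, $v_h$ goes right exactly when $v_{h+1}$ goes left, so the directions alternate along the ladder. If $v_1$ goes left, then $T$ contains the full traversal, and each port of the ladder has two core neighbours in $T$. Otherwise $u_1$ goes left and $T$ contains $g_3u_1$.

The tour contains $g_2g_3$, because $g_2$ has only two allowed edges. So the second alternative holds for exactly one ladder of $x$. Let $\lambda(x)$ be its label, and label the irregular variables arbitrarily.

An edge of $T$ between ports of regular variables must now join $p(i,\lambda(x_i))$ and $p(i',\lambda(x_{i'}))$ for some $i<i'$. Its weight is $1$ if $i'=i+1$ and $\lambda$ satisfies $R_i$, and is $0$ otherwise. Thus $w(T)\le K+\mathrm{val}$. □

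**Proof of Theorem 2:** We use the following result ([4, Section 2], based on [9]). There is a constant $\rho\in(0,1)$ such that, for each fixed $r\ge1$, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which at most a fraction $\rho^r$ of the constraints can be satisfied. This holds with $7^r$ labels and with every variable occurring in either $3^r$ or $5^r$ constraints.

Double every edge of the constraint graph and take an Euler circuit of each component. List the variables along the circuits, one circuit after another, without repeating a starting vertex at the end. Let $R_i$ be the constraint traversed from $x_i$ to $x_{i+1}$, or the always true relation where a new circuit starts.

The length $m$ of this chain is twice the number of constraints. Each variable occurs at most $d=5^r$ times, and there are at most $m/3^r$ circuits. So it is NP-hard to distinguish $\mathrm{val}=m-1$ from $\mathrm{val}\le\eta m$, where $\eta=\rho^r+3^{-r}$.

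Choose $r=\lfloor\frac12\log_{245}b\rfloor$ and $q=7^r$. Then $q^2d\le\sqrt b$, and $b\ge50q$ for large $b$. Apply Lemma 3 and run an algorithm with relative error at most $\varepsilon$. In the first case it returns weight at least $K+m-1-2\alpha-\varepsilon(K+m)$. In the second it returns at most $K+\eta m$. Since

$$K+m\le(m+1)(2b\alpha+1)(1+63/\sqrt b),$$

it separates the two cases for all large $m$ whenever

$$\varepsilon<\frac{1-\eta}{1+63/\sqrt b}\cdot\frac1{2b\alpha+1}.$$

Chains of bounded length can be solved directly. Finally, $\eta$ decreases as a fixed power of $b$, so the first factor exceeds $1-b^{-c}$ for a suitable $c>0$ and all large $b$. □

A simpler construction applies to every $b\ge2$.

**Theorem 4.** *Let $b\ge2$ and $\alpha\ge1$, and consider $S_b(n,\alpha)$ with $n=k(b+1)+1$, $k\ge2$.*

*(i) For some $W$, a maximum tour of $G[W^*]$ has relative error exactly $1/(2b\alpha+1)$.*

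*(ii) Every randomized algorithm reading $o(n^2)$ entries has worst-case expected relative error at least $1/(2b\alpha+1)-o(1)$.*

*(iii) If $\alpha$ is rational and $\gamma<1/534$, no polynomial algorithm guarantees relative error $\gamma/(2b\alpha+1)$, unless P = NP.*

**Proof:** Take the ports $p_j=1+j(b+1)$, $0\le j\le k$, and a symmetric 0–1 matrix $A=[a_{ij}]$ indexed by $0,\dots,k$. Put $y_v=0$ on ports and $y_v=\alpha$ elsewhere. Give a basic edge $uv$ weight $y_u+y_v$, give $p_ip_j$ weight $a_{ij}$, and give all other edges weight $0$.

A tour weighs at most $2b\alpha k$ plus the weight of its edges between ports. In particular, $\mathrm{opt}(W)\le(2b\alpha+1)k$. The path from $p_0$ through all non-ports in increasing order to $p_k$ weighs exactly $2b\alpha k$. Any Hamiltonian path on the ports between $p_0$ and $p_k$ completes it to a tour.

(i) Let $a_{ij}=1$ exactly when $|i-j|=1$. Then $\mathrm{opt}(W)=(2b\alpha+1)k$. The tour $(1,2,\dots,n,1)$ is maximum for $W^*$ and has weight $2b\alpha k$ in $W$.

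(ii) Let the algorithm read at most $N$ entries. Choose the $a_{ij}$, $i<j$, independently, each equal to $1$ with probability $\theta=(N+n)^{-1/2}$. Even if the algorithm also reads the edges of its output, it sees at most $\theta(N+n)=1/\theta$ edges with $a_{ij}=1$ in expectation.

On the other hand, walk from $p_0$ through the ports, leaving $p_k$ until last and using an edge of weight one whenever possible. The expected number of steps of weight zero is at most $\sum_{j\ge0}(1-\theta)^j=1/\theta$. So the expected absolute error is at least $k-2/\theta=k-o(k)$, and some $A$ proves the claim.

(iii) It is NP-hard to approximate the shortest tour with distances 1 and 2 within a factor below $535/534$ [7, Corollary 4]. Given such an instance on $k+1$ cities, let $a_{ij}$ be $2$ minus the distance. Deleting $p_0,p_k$ from a maximum tour for $A$ shows that $\mathrm{opt}(W)\ge2b\alpha k+\mathrm{opt}(A)-4$. The edges between ports in the algorithm's tour therefore extend to a tour for $A$ of weight at least $\mathrm{opt}(A)-4-\gamma k$. Its length is within a factor $1+\gamma+o(1)$ of the minimum. □

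## 5. Matrices from $S_b(n,\alpha)$: Upper Bounds

If all non-basic entries vanish, the band algorithm is exact. Otherwise we scale $W$ so that non-basic entries are at most $1$ and basic entries are at least $\alpha$.

Put $B=\mathrm{opt}(W^*)$. Every cover weighs at most $B$, and the band algorithm returns weight at least $B$. For $b\ge2$ the tour $(1,3,5,\dots,6,4,2,1)$ consists of basic edges, so $B\ge\alpha n$.

**Theorem 5.** *For $b\ge2$ and $\alpha\ge2$, the relative error of the band algorithm on $S_b(n,\alpha)$ is at most*

$$\frac1{2b\alpha+1}+\frac1{\alpha n}.$$

This rests on the next lemma, which says that a heavy cover has few paths. Its exchanges include rotations in the sense of Pósa [8].

**Lemma 6.** *Every cover $P$ satisfies*

$$k(P)\le1+\frac{B}{2b\alpha}+\frac2\alpha\bigl(B-w(P)\bigr).\tag{1}$$

**Proof:** Call $P$ *separated* if no two ends of different paths are close. Let $\omega(u)$ be the total weight of the edges of $P$ at $u$. Let $\nu(u)$ be the number of ends close to $u$, counting a one-vertex path twice. Put

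$$\delta(u)=\max\{0,\ \alpha\nu(u)-\omega(u)\},\qquad D(P)=\sum_u\delta(u).$$

We first prove

$$D(P)\le8b\bigl(B-w(P)\bigr).\tag{2}$$

This is clear if $D(P)=0$. Otherwise, by induction on $k(P)$, it suffices to find a cover $P'$ with fewer paths such that

$$D(P)-D(P')\le8b\bigl(w(P')-w(P)\bigr).$$

If ends $s,t$ of different paths are close, take $P'=P+st$. Then $\sum\nu$ falls by at most $4b$ and $\sum\omega$ rises by $2w_{st}$. So $D$ falls by at most $4b\alpha+2w_{st}\le8bw_{st}$.

Now let $P$ be separated. Then $\delta$ vanishes at every end. Choose $u$ with $\mu=\delta(u)>0$ largest. It has degree two, so $\nu(u)\ge3$. The ends in $[u-b,u-1]$ belong to a single path, and so do those in $[u+1,u+b]$. Thus $\nu(u)\le4$. By symmetry, assume that both ends $s_1,s_2$ of a path $C$ lie in the first interval, and that an end $s'$ of another path $C'$ lies in the second.

Call an edge $uv$ of $P$ *replaceable* if $P-uv+us+vt$ is a cover with one path fewer for some ends $s,t$ of $P$.

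Every edge $uv$ of $P$ with $v<u$ is replaceable. If it is not in $C$, add $us_1$ and $vs_2$. If it is in $C$, let $s_1$ be the end on the side of $u$, and add $us'$ and $vs_1$.

If $\nu(u)=4$, the same argument applies to $v>u$. Both edges at $u$ are then replaceable, and the lighter weighs at most $\omega(u)/2=2\alpha-\mu/2$.

If $\nu(u)=3$, each edge at $u$ weighs at most $\omega(u)-\alpha=2\alpha-\mu$. We claim that one of them is replaceable, and may assume that both neighbours of $u$ exceed $u$. Choose a neighbour $v$ such that $v$ and $s'$ lie in different components of $P-uv$. Either neighbour will do if $u\notin C'$; otherwise take the one leading away from $s'$. Delete $uv$ and add $vs'$. At least one of $s_1,s_2$ is now outside the component of $u$: both are if $u\notin C$, and the end on the side of $v$ is if $u\in C$. Joining $u$ to it proves the claim.

In both cases we obtain $P'=P-uv+us+vt$ with $w(P')-w(P)\ge\mu/2$. The function $\nu$ changes only at vertices close to $s$ or $t$, and these include $u$ and $v$. The function $\omega$ changes only at $u,v,s,t$, and $\delta(s)=\delta(t)=0$ in $P$. Thus $\delta$ falls at no more than $4b$ vertices, by at most $\mu$ at each. This proves (2).

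Joining close ends of different paths lowers the left side of (1) by one and the right side by at least two. So it suffices to prove (1) for separated $P$. Then at most two ends lie among the first $b$ vertices, and at most two among the last $b$. Counting the vertices close to each end gives $\sum_u\nu(u)\ge4b(k(P)-1)$. Hence

$$4b\alpha\bigl(k(P)-1\bigr)\le2w(P)+D(P)\le2B+8b\bigl(B-w(P)\bigr),$$

which is (1). □

**Proof of Theorem 5:** If a maximum tour has only basic edges, the error is zero. Otherwise its basic edges form a cover $P$. By (1) and $\alpha\ge2$,

$$\mathrm{opt}(W)\le w(P)+k(P)\le B+\frac B{2b\alpha}+1.$$

Thus $\mathrm{opt}(W)-B\le\mathrm{opt}(W)/(2b\alpha+1)+1$. Divide by $\mathrm{opt}(W)\ge\alpha n$. □

The correction term in Theorem 2 cannot be dropped.

**Theorem 7.** *For fixed $b\ge2$ and $\alpha\ge3$, a polynomial algorithm solves the MTSP on $S_b(n,\alpha)$ with relative error at most $\bigl(1-\frac1{6000b}\bigr)/(2b\alpha+1)$.*

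**Proof:** Small instances are solved exactly, so let $n$ be large. Put

$$\Lambda=1+\frac{B}{2b\alpha},\qquad \Gamma=\mathrm{opt}(W)-B,$$

and note that $n\le2b\Lambda$. We return the better of the band tour and a tour constructed below. We claim that the absolute error is at most $(1-\frac1{3000b})\Lambda$. The band tour suffices if $\Gamma\le\Lambda/2$, so assume $\Gamma>\Lambda/2$.

Let $T$ be a maximum tour, let $P$ be the cover formed by its basic edges, and put $X=w(T)-w(P)$. Then $B-w(P)=X-\Gamma\ge0$ and $X\le k(P)$. By (1) and $\alpha\ge3$,

$$X+2\Gamma\le3\Lambda,\qquad X>\Lambda/2.\tag{3}$$

Let $L=\lceil10^5b^3\alpha\rceil$ and $\tau=1/(24b)$. Cut $1,\dots,n$ into segments at every $L$-th position, trying all $L$ offsets. For some offset, the edges of $P$ between segments weigh at most $bB/L\le\Lambda/(50000b)$.

Consider the following linear program. For each segment, choose a probability distribution on its spanning systems of disjoint paths, with non-basic edges permitted. Let $\pi_u$ be the probability that $u$ is an end. For the non-basic edges between segments, choose $f_{uv}\ge0$ with $\sum_vf_{uv}\le\pi_u$. Maximize the expected total weight of the path systems plus $\frac\tau3\sum w_{uv}f_{uv}$. The program has polynomial size.

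Restrict $T$ to the segments, and let $f$ indicate a heaviest matching among the non-basic edges of $T$ between segments. This matching carries at least a third of their weight. So the optimum $Z$ of the program satisfies

$$Z\ge w(T)-X+\frac{\tau X}9-\frac\Lambda{50000b}.$$

Sample the path systems of an optimal solution independently. If $f_{uv}>0$ and both $u$ and $v$ are ends, put $f'_{uv}=f_{uv}/\max\{\pi_u,\pi_v\}$. Otherwise put $f'_{uv}=0$. Then $f'$ is a fractional matching. By half-integrality of the fractional matching polytope, its support contains a matching with at least $2/3$ of its weight.

Add this matching to the paths. Each resulting cycle contains at least two matching edges, and we delete the lightest of them. Completing to a tour, we gain at least $\frac13\sum w_{uv}f'_{uv}$ over the path systems.

The expectation of $f'_{uv}$ is $f_{uv}\min\{\pi_u,\pi_v\}$. The edges for which this minimum is below $\tau$ have total $f$-value at most $\tau n$. Hence our lower estimate of the tour's weight has expectation at least $Z-\tau^2n/3$. It is a sum of terms depending on at most two segments each, so the method of conditional expectations attains this value deterministically. The absolute error of the resulting tour is at most

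$$X-\frac{\tau\Lambda}{18}+\frac{\tau\Lambda}{36}+\frac\Lambda{50000b}\ \le\ X-\frac\Lambda{1000b}.$$

The better of the two tours has absolute error at most $\frac13\bigl(2\Gamma+X-\frac\Lambda{1000b}\bigr)$, and (3) proves the claim.

Write $\sigma=1/(3000b)$. The returned tour weighs at least $B$, so its relative error is at most $(1-\sigma)\Lambda/(B+(1-\sigma)\Lambda)$. As $n\to\infty$, this tends uniformly to

$$\frac{1-\sigma}{2b\alpha+1-\sigma}<\frac{1-\sigma/2}{2b\alpha+1}.\qquad\square$$

## 6. Matrices from $M_b(n,\alpha)$

Tours are now directed. We adapt the reduction of [1, Theorem 3] to wider bands and bounded weights.

**Theorem 8.** *Let $b\ge1$, let $\alpha\ge1$ be rational, and let $\gamma<1/206$. Unless P = NP, no polynomial algorithm for the MTSP on $M_b(n,\alpha)$ guarantees relative error $\gamma/(6\alpha+1)$.*

**Proof:** It is NP-hard to approximate the shortest directed tour with distances 1 and 2 within a factor below $207/206$ [7, Corollary 2]. Hence, for a $k\times k$ 0–1 matrix $A$, it is NP-hard to find a tour of weight at least $\mathrm{opt}(A)-\gamma k$. Adding fewer than $b$ zero rows and columns changes the optimum by at most one, so we may assume that $b$ divides $k$.

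Divide $3k$ vertices into blocks of length $b$, with types $U,V,Z,Z,V,U$ repeated periodically. Split each successive group of three blocks into $b$ triples $(u_i,v_i,z_i)$ of types $U,V,Z$, with $|u_i-v_i|=|v_i-z_i|=b$.

Give the *special* arcs $(u_i,v_i)$ and $(v_i,z_i)$ weight $3\alpha$, and all other basic arcs weight $\alpha$. The arcs $(z_i,u_j)$ are non-basic; give them weights $a_{ij}$. All remaining weights are zero. Then $W\in M_b(3k,\alpha)$ and $\mathrm{opt}(W)\ge6\alpha k+\mathrm{opt}(A)$.

Assign to types $U,V,Z$ the outgoing potentials $\alpha,2\alpha,0$ and the incoming potentials $0,2\alpha,\alpha$. Their sum over all vertices is $6\alpha k$. Apart from the arcs $(z_i,u_j)$, no arc weighs more than the outgoing potential of its tail plus the incoming potential of its head. A non-special arc falls short by at least $\alpha$ for each endpoint of type $V$.

For a tour $T$, let $F=\{(i,j):(z_i,u_j)\in T\}$, and let $h$ count the triples with a special arc missing from $T$. Then

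$$w(T)\le6\alpha k+\sum_{(i,j)\in F}a_{ij}-\alpha h.$$

The set $F$ consists of disjoint paths and cycles. Each non-spanning cycle contains one of the $h$ triples, since otherwise $T$ would contain a subtour. Deleting one arc from each such cycle and completing gives a tour for $A$ of weight at least $w(T)-6\alpha k$.

Thus $\mathrm{opt}(W)=6\alpha k+\mathrm{opt}(A)\le(6\alpha+1)k$, and relative error $\gamma/(6\alpha+1)$ for $W$ gives absolute error at most $\gamma k$ for $A$. □
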